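# For Which Symmetries Can Confidence Sets Be Shrunk Optimally?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner holds confidence intervals for the entries of $K$ distributions on $d$ symbols, and knows that the distributions coincide up to unknown permutations from a group $G$. We ask for which groups the smallest confidence sets implied by this information can be computed efficiently. For the full symmetric group, Maillard and Talebi describe optimal refinement as NP-hard and propose a relaxation. We show that the optimal sets are computable in polynomial time, with a membership test costing $O(Kd\log d)$. We then treat every permutation group. Let $w$ be the largest degree of a factor of $G$, in its finest decomposition into factors with disjoint supports, that is not a full symmetric group. For endpoints of polynomial precision, the problem is polynomial when $w$ is bounded, and it always encodes vertex cover on $\Omega(w^{1/3})$ vertices. In particular, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the symmetric groups are the only tractable transitive groups, and the others admit no finite approximation factor. Finally, even for the symmetric group, exact optimistic planning over the optimal set is NP-hard.

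## 1 Introduction

Symmetry lets a learner transfer information between distributions. If $p_1,\dots,p_K$ are relabelings of one unknown distribution, a confidence interval for an entry of $p_2$ constrains some entry of $p_1$, although one does not know which. This situation arises for the transition laws of many Markov decision processes [1].

Maillard and Talebi [12] give a procedure for shrinking the individual intervals. It compares distributions two at a time and partially prunes the possible matchings between their symbols. They motivate this relaxation by stating, informally, that optimal use of the structure requires solving an NP-hard problem. They also remark that equivalence can be defined for other families of transformations. This raises our question: *how does the cost of optimal shrinking depend on the group of relabelings?*

One might expect smaller groups to be easier, since they leave fewer alignments to examine. For transitive groups the opposite holds. The problem is easy when all $d!$ relabelings are allowed. It is hard for cyclic shifts, for even permutations, and for every other transitive group.

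**Related work: Matching constraints and permutation groups.** Without the requirement that masses sum to one, the case of two boxes and the symmetric group is the *Same* constraint of constraint programming [3]. For $K$ boxes, Hall's theorem turns that unnormalized problem into a conjunction of interval cardinality constraints, whose satisfiability is polynomial by Chabert and Demassey [4]. Our sweep synchronizes $K$ copies of Glover's greedy matching rule [9], and our pruning uses a version of Hall intervals [13]. With domains that are not intervals, the related sorting constraint is NP-hard [14]. These works treat neither the normalization nor general groups.

The decomposition of a permutation group into factors with disjoint supports is computable in polynomial time [5]. Our main group-theoretic lemma is modeled on the fact that any two elements of a connected matroid lie in a common circuit [15], and on Lehman's analysis of the circuits through one element [11]. We also use classical bounds on the minimal degree of primitive groups [2, 7]. We know of no earlier classification of the groups for which refinement is tractable.

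**Outline and contribution.** Section 2 defines the optimal sets. Section 3 computes them for the symmetric group (Theorem 1 and Proposition 2). Section 4 gives the classification (Theorem 3 and Corollary 4) and the hardness of optimistic planning (Theorem 6). The proofs are in the appendices.

## 2 Setup and Notations: Optimal Refinement under a Group

Let $\mathcal X$ be an alphabet of size $d\ge2$, and let $G\le\mathrm{Sym}(\mathcal X)$ be known. The unknown distributions are $p_k=q\circ\sigma_k$ for $k\in\mathcal K$, where $\sigma_k\in G$ and $|\mathcal K|=K$. For each $k$ the learner has a *box* $B_k=\prod_x c^k_x$ of nonempty closed subintervals of $[0,1]$, which contains $p_k$ with probability at least $1-\delta$.

**Definition 1 (Optimal sets).** A vector $q\in[0,1]^{\mathcal X}$ *fits* a box $B$ if $q\circ g\in B$ for some $g\in G$. It is *admissible* if it fits every $B_k$. The boxes are *consistent* if some probability vector is admissible. We set
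$$\mathcal R_k=\Big\{p\in B_k:\ p\text{ admissible},\ \sum_xp(x)=1\Big\},\qquad R_{k,x}=\{p(x):p\in\mathcal R_k\}.$$

With probability at least $1-K\delta$, we have $p_k(x)\in R_{k,x}$ for all $k,x$. Conversely, every point of $R_{k,x}$ is realized by some equivalent family lying in the boxes. So $R_{k,x}$ is contained in the output of any procedure that sees only the boxes and is correct whenever they are. Pooling raw samples, as is also done in [12], uses further information, and the resulting intervals can be intersected with ours.

**Components.** A $G$-invariant set $Y$ *splits* $G$ if, for every $g\in G$, the permutation equal to $g$ on $Y$ and to the identity elsewhere belongs to $G$. Splitting sets are closed under complement and intersection. The minimal nonempty ones are the *components* of $G$. They partition $\mathcal X$, and $G$ is the direct product of the groups it induces on them.

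**Definition 2 (Width).** The width $w(G)$ is the largest size of a component $F$ on which $G$ does not induce $\mathrm{Sym}(F)$. It is $0$ if there is no such component.

Thus $w(\mathrm{Sym}(\mathcal X))=0$, and every other transitive group has width $d$.

**Warming-up: Pairs are not enough.** Take the symmetric group on four symbols and, in units of $1/20$,
$$B_0=\{1\}\times[3,4]\times[5,6]\times[7,20],\quad B_1=[2,3]\times[0,20]^3,\quad B_2=[4,5]\times[0,20]^3.$$
Comparing $B_0$ with either other box leaves the interval $[5,6]$ intact. But $B_1$ forces the second mass to be $3$, and then $B_2$ forces the third to be $5$. Hence $\mathcal R_0=\{(1,3,5,11)\}$.

## 3 Building the Optimal Sets under the Symmetric Group

In this section $G=\mathrm{Sym}(\mathcal X)$. Instead of searching over matchings, we place the common masses from left to right, each as far right as possible.

> **Algorithm 1 (Synchronized sweep).** Initially all $Kd$ intervals are unserved. For $i=1,\dots,d$:
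> 1. Let $t_i$ be the smallest right endpoint of an unserved interval, over all boxes.
> 2. In each box, consider the unserved intervals with left endpoint at most $t_i$, and serve one with the smallest right endpoint. If there is none, the box idles.
>
> Fail if an interval remains unserved. Otherwise return $q^+=(t_1,\dots,t_d)$.

The mirror image of the algorithm returns a vector $q^-$, which we also list in nondecreasing order.

**Theorem 1 (Exact refinement).**

1. Algorithm 1 fails if and only if no vector is admissible. Otherwise $q^-$ and $q^+$ are admissible, and every nondecreasing admissible $q$ satisfies $q^-\le q\le q^+$ coordinatewise.
2. In that case, the total masses of admissible vectors fill the interval $[\sum_iq_i^-,\sum_iq_i^+]$. The boxes are consistent if and only if this interval contains $1$.
3. Whether $t\in R_{k,x}$ can be decided in $O(Kd\log d)$ operations. The whole set $R_{k,x}$ can be computed in $O(K^2d^2\log d)$ operations.

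Part 2 is what makes normalization tractable. The admissible vectors form a union of possibly exponentially many boxes, so prescribing their sum could have encoded a subset-sum problem.

The pruning in [12] does not use normalization. Its ideal output is therefore
$$P_{k,x}=\{q(x):q\in B_k\text{ admissible}\}\supseteq R_{k,x}.$$
For a real interval $I$, let $m_k(I)=\#\{x:c^k_x\subseteq I\}$. Call $I$ *$k$-tight* if
$$m_k(I)\ge\#\{i:[q_i^-,q_i^+]\cap I\ne\emptyset\}.$$

**Proposition 2 (Exact pruning).** Suppose an admissible vector exists. Then $P_{k,x}$ is obtained from $c^k_x$ by removing every $k$-tight interval that does not contain $c^k_x$. All $Kd$ sets $P_{k,x}$ can be computed in $O(Kd^2)$ operations in total.

By comparison, the partial pruning of [12] begins with order $K^2d^2$ intersection tests.

## 4 The Computational Price of Other Symmetries

We say that boxes have *precision* $N$ if all their endpoints are multiples of $1/N$. Rounding outward achieves any chosen precision without losing coverage. Write $\tau(\Gamma)$ for the size of a smallest vertex cover of a graph $\Gamma$.

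**Theorem 3 (Classification).** There is an absolute constant $\gamma>0$ such that the following holds for every $G\le\mathrm{Sym}(\mathcal X)$, with $w=w(G)$.

1. Given generators of $G$ and boxes of precision $N$, the sets $R_{k,x}$ can be computed in time $(3Nw)^w$ times a polynomial in $N$ and the input size, where $0^0=1$.
2. There is a table of size polynomial in $d$, depending only on $G$, with the following property. Given a graph $\Gamma$ on $n\le\gamma w^{1/3}-1$ vertices and an integer $0\le\kappa\le n$, one can use it to build, in polynomial time, boxes $B_0,B_1,\dots$ of precision at most $d^2+2d$ and a symbol $x^*$ such that $c^0_{x^*}$ has positive length and
$$R_{0,x^*}=\begin{cases}\emptyset&\text{if }\kappa<\tau(\Gamma),\\ \text{a single point}&\text{if }\kappa=\tau(\Gamma),\\ c^0_{x^*}&\text{if }\kappa>\tau(\Gamma).\end{cases}$$

An *approximate refinement* is an algorithm that, on consistent boxes, returns an interval containing $R_{k,x}$ of length at most $\rho\,\mathrm{diam}(R_{k,x})$. The factor $\rho$ may be any finite function of the input.

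**Corollary 4.** Let $G_d$ be a permutation group on $d$ symbols, for each $d$, and consider boxes of polynomial precision.

- If $w(G_d)$ is bounded, optimal refinement takes polynomial time.
- If $w(G_d)\ge d^\varepsilon$ for some $\varepsilon>0$ and all large $d$, there is no polynomial-time approximate refinement unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

The second case covers every sequence of transitive groups that are not symmetric groups.

The assumption is nonuniform because the groups are arbitrary and the table is supplied as advice. Accordingly, the lower bound also holds for algorithms given polynomial-size precomputed information about the group.

**The source of hardness.** Fix a linear order on $\mathcal X$. Write $g\preceq h$ if $g(y)$ lies weakly between $y$ and $h(y)$ for every $y$. This is a partial order on $G$. Its relevance is that a box containing an increasing vector $q$ and its relabeling $q\circ h$ must also contain $q\circ g$ for every $g\preceq h$.

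**Definition 3 (Linked sets).** An element $h\in G$ *links* $u$ to $v$ if $h(u)>u$, $h^{-1}(v)>v$, and every $g\in G$ with $g\preceq h$ satisfies
$$g(u)=u\qquad\text{or}\qquad g^{-1}(v)=h^{-1}(v).$$
A set is *linked* if, for any two of its symbols, some element of $G$ links one to the other.

A linking element gives a box expressing that the mass at $u$ or the mass at $v$ is maximal. Theorem 3 therefore rests on the following fact about groups.

**Theorem 5 (Large linked sets).** For every $G$, some order on $\mathcal X$ admits a linked set of size at least $\gamma\,w(G)^{1/3}$.

**An application to Reinforcement Learning.** Optimistic algorithms such as UCRL2 [10] maximize $\sum_xp(x)V(x)$ over a confidence set, where $V$ is a value function. Under the symmetric group, Theorem 1 gives the smallest box containing $\mathcal R_k$, and the usual greedy step applies to that box. Optimizing over $\mathcal R_k$ itself is hard, already when $V$ is an indicator.

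**Theorem 6 (Events are hard).** Let $G=\mathrm{Sym}(\mathcal X)$. Given consistent boxes of polynomial precision and $S\subseteq\mathcal X$, computing $\max_{p\in\mathcal R_k}p(S)$ is NP-hard. For every $\eta>0$, so is approximating $\mathrm{diam}\{p(S):p\in\mathcal R_k\}$ within a factor $d^{1-\eta}$.

## 5 Conclusion

Under full permutation-equivalence, the best coordinatewise sets implied by the individual intervals can be computed exactly. Under a general group, the cost is governed by the largest component on which the symmetry is only partial.

Two questions remain. First, we do not know whether the exponent $1/3$ in Theorem 5 can be improved. Second, the reduction in Theorem 3 uses that masses sum to one, so it does not classify the unnormalized problem.

## A The Symmetric Group: Proofs

Call $m(I)=\max_km_k(I)$ the *demand* of an interval $I$. A vector $q$ is admissible if and only if
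$$\#\{x:q(x)\in I\}\ge m(I)\quad\text{for every interval }I.\tag{1}$$
Necessity is clear. For sufficiency, the union of any subfamily of $(c^k_x)_x$ is a disjoint union of intervals. Summing (1) over them gives Hall's condition for $B_k$.

### Proof of Theorem 1

**Step 1: The sweep.** The $t_i$ are nondecreasing, and an interval served in round $i$ contains $t_i$. So $q^+$ is admissible if the sweep succeeds. If it fails, let $t_{d+1}$ be the smallest right endpoint of a remaining interval. We claim:

$(*)$ Whenever $t_i$ is defined, $(-\infty,t_i]$ contains disjoint intervals of total demand at least $i$.

Take an interval $c$, say of $B_k$, that is unserved before round $i$ and has right endpoint $t_i$. Let $j<i$ be the last round in which $B_k$ idled or served an interval ending after $t_i$. If there is none, put $j=0$ and $t_0=-\infty$.

The intervals served by $B_k$ in rounds $j+1,\dots,i-1$, together with $c$, are $i-j$ intervals ending by $t_i$. All of them start after $t_j$, since otherwise round $j$ would have served an interval ending by $t_i$. Hence $m((t_j,t_i])\ge i-j$, and $(*)$ follows by induction.

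By (1) and $(*)$, every admissible vector has at least $i$ coordinates that are at most $t_i$. For $i=d+1$ this is impossible. For $i\le d$ it gives $q_i\le q_i^+$. The mirror argument handles $q^-$.

**Step 2: The masses.** For $t\in[0,1]$, let $q_i^{(t)}$ be the point of $[q_i^-,q_i^+]$ closest to $t$. Consider an interval $I$.

- If $I$ lies to the left of $t$ and $q_i^+\in I$, then $q_i^{(t)}=q_i^+\in I$.
- If $I$ lies to the right of $t$ and $q_i^-\in I$, then $q_i^{(t)}=q_i^-\in I$.
- If $t\in I$ and $q_i^+\in I$, then $q_i^{(t)}\in I$, because it lies between $t$ and $q_i^+$.

In each case $q^{(t)}$ inherits (1) from $q^+$ or $q^-$. It is therefore admissible. It moves continuously from $q^-$ to $q^+$, which proves part 2.

**Step 3: The sets.** For $t\in c^k_x$, we have $t\in R_{k,x}$ if and only if the boxes are consistent after $c^k_x$ is replaced by $\{t\}$. Two sweeps decide this. With sorted lists and one heap per box, each costs $O(Kd\log d)$.

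The original endpoints cut the line into $O(Kd)$ *cells*, namely the endpoints and the open gaps between them. The sweeps use only comparisons. So, as $t$ ranges over one cell, either they always fail or each coordinate of $q^\pm$ is constant or identically $t$. Consistency then amounts to two linear inequalities in $t$. Treating each cell gives $R_{k,x}$. ∎

### Proof of Proposition 2

Let $I$ be $k$-tight and let $q\in B_k$ be admissible. By Theorem 1, at most $m_k(I)$ coordinates of $q$ lie in $I$. The symbols $y$ with $c^k_y\subseteq I$ account for all of them. So $q(x)\notin I$ whenever $c^k_x\not\subseteq I$.

Conversely, let $t\in c^k_x\setminus P_{k,x}$, and replace $c^k_x$ by $\{t\}$. The sweep now fails, so $(*)$ gives disjoint intervals of total new demand at least $d+1$. Their total original demand is at most $d$. Only an interval containing $t$ can have gained demand. Hence one of them, say $I$, contains $t$, does not contain $c^k_x$, and has new demand $m_k(I)+1$.

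By (1), the intervals to the left of $I$ have total demand at most the number of $q_i^+$ to the left of $I$. Those to the right have total demand at most the number of $q_i^-$ to the right of $I$. Subtracting these two numbers from $d$ shows that $I$ is $k$-tight.

For the running time, fix $k$ and form the $O(d)$ cells defined by the endpoints of $B_k$ and the coordinates of $q^\pm$. Enlarging $I$ to the union of the cells it meets changes neither count in the definition of tightness, nor whether $I$ contains $c_x^k$. Prefix sums test all $O(d^2)$ such unions in $O(d^2)$ time. Running maxima and minima then give, for each cell, the intersection of the tight intervals containing it. A cell of $c^k_x$ survives exactly when this intersection contains $c^k_x$. ∎

### Proof of Theorem 6

Let $\Gamma$ be a graph on $\{1,\dots,n\}$ with independence number $\alpha$. Use two symbols $a_v,b_v$ per vertex and one slack symbol. Put $\epsilon=1/(2n)$ and $\Lambda=8n(n+1)$, and measure masses in units of $1/\Lambda$. Define two boxes:

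| | $a_v$ | $b_v$ | slack |
|---|---|---|---|
| $B_0$ | $[2v,\,2v+1]$ | $[2v+\epsilon,\,2v+1+\epsilon]$ | $[\Lambda/2,\Lambda]$ |
| $B_1$ | $[2v,\,2v+\epsilon]$ | $[2v+1,\,2v+1+\epsilon]$ | $[\Lambda/2,\Lambda]$ |

For each edge $u<v$, add a box with $2(v-u)-1$ copies of $[2u+1+\epsilon,2v]$ and all other intervals equal to $[0,\Lambda]$. The masses of the $a_v$ and $b_v$ total at most $\Lambda/2$, so the slack symbol can always normalize.

A vector $p\in B_0$ fits $B_1$ exactly when, for every $v$, the values $p(a_v),p(b_v)$ consist of a low value in $[2v,2v+\epsilon]$ and a high value in $[2v+1,2v+1+\epsilon]$. It then fits the box of $u<v$ exactly when the high value of $u$ is $2u+1+\epsilon$ or the low value of $v$ is $2v$.

Call $v$ *swapped* if $p(a_v)$ is its high value. Then $B_0$ forces its high value to be $2v+1$ and its low value to be $2v+\epsilon$. So the swapped vertices form an independent set. Every independent set occurs: give each other vertex the values $2v$ and $2v+1+\epsilon$.

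Take $S=\{a_1,\dots,a_n\}$. Over $\mathcal R_0$, the quantity $p(S)-\sum_v2v$ has minimum $0$ and maximum in $[\alpha,\alpha+1/2]$. Both claims follow, since $d=2n+1$ and approximating $\alpha$ within $n^{1-\eta}$ is NP-hard for every $\eta>0$ [16]. ∎

## B The Classification: Proofs

### Proof of Theorem 3

**Step 1: The algorithm.** The set $\mathcal R_k$ is a finite union of intersections of the simplex with boxes of precision $N$. Hence $R_{k,x}$ is a union of closed intervals with endpoints in $\frac1N\mathbb Z$, and it suffices to test each $t\in c^k_x\cap\frac1{2N}\mathbb Z$. Replace $c^k_x$ by $\{t\}$. A box of precision $2N$ that meets the simplex does so at a point of $(\frac1{2N}\mathbb Z)^d$. So we need only consider component masses in $\frac1{2N}\mathbb Z$.

Compute the components by [5]. A vector is admissible if and only if its restriction to each component is. On a symmetric component, Theorem 1 gives the attainable masses. On any other component, enumerate at most $(2N+1)^w$ vectors and test at most $w!$ group elements per box. Dynamic programming over the components then decides whether attainable masses can sum to $1$.

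**Step 2: The reduction.** The table consists of the order and the linked set given by Theorem 5, with one linking element for each pair. Number the symbols $1,\dots,d$ in that order. Place the vertex set $V$ of $\Gamma$, and one further symbol $x^*$, inside the linked set.

Measure masses in units of $1/N$, where $N=d(d+1)+\kappa$. Put $J_x=[2x,2x+1]$ for $x\in V\cup\{x^*\}$, and $J_x=\{2x\}$ otherwise. Let $B_0=\prod_xJ_x$. A vector $p(x)=2x+z_x$ in $B_0$ is a probability vector exactly when $\sum_xz_x=\kappa$.

For each edge, name its ends so that some $h$ links $u$ to $v$, and put $y'=h^{-1}(v)$. Then $y'\ne u$, since $h$ moves $u$ up and $y'$ down. Create a box whose interval at each $y$ is the convex hull of $J_y\cup J_{h(y)}$, with two changes:

- at $y=u$, raise the left endpoint from $2u$ to $2u+1$;
- at $y=y'$, raise the left endpoint from $2v$ to $2v+1$.

Suppose $p\in B_0$ and $p\circ g$ lies in this box. The $J_x$ are disjoint and increasing, so $g\preceq h$. Thus $g(u)=u$, which forces $z_u=1$, or $g(y')=v$, which forces $z_v=1$. Conversely, $g=\mathrm{id}$ works if $z_u=1$, and $g=h$ works if $z_v=1$.

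So $\mathcal R_0$ corresponds to the vectors $z\in[0,1]^{V\cup\{x^*\}}$ of sum $\kappa$ for which $\{v\in V:z_v=1\}$ is a vertex cover. If $\kappa<\tau$, there are none. If $\kappa=\tau$, they exist and all have $z_{x^*}=0$. If $\kappa>\tau$, take a cover of size $\kappa-1$ and divide the remaining unit arbitrarily between $x^*$ and a vertex outside the cover. ∎

### Proof of Corollary 4

The first claim is part 1 of Theorem 3. For the second, given a graph on $n$ vertices, choose $d$ polynomial in $n$ with $\gamma w(G_d)^{1/3}\ge n+1$, and take the table as advice. Run the approximate refinement for $\kappa=n,n-1,\dots$ until it returns an interval of length zero. This first happens at $\kappa=\tau$, so every query is consistent. We have computed $\tau$, which is NP-hard [8]. ∎

## C Large Linked Sets: Proof of Theorem 5

Write $\operatorname{supp}h$ for the set of symbols moved by $h$, and $G_{(Z)}$ for the pointwise stabilizer of $Z$. Products are composed from right to left.

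Given an order, identify the symbols with increasing real numbers that are linearly independent over $\mathbb Q$. Put $\|h\|=\sum_y|h(y)-y|$, a weighted form of Spearman's footrule [6]. We use three facts.

**(F1)** We have $\|h^{-1}\|=\|h\|$ and $\|fg\|\le\|f\|+\|g\|$, with equality exactly when $g\preceq fg$. This is the triangle inequality applied to $y$, $g(y)$ and $fg(y)$. In particular, $g\preceq h$ implies $\|hg^{-1}\|=\|h\|-\|g\|$.

**(F2)** If $g\preceq h$, then $\operatorname{supp}g\subseteq\operatorname{supp}h$. If moreover $g$ moves the smallest symbol $u$ of an orbit, then $hg^{-1}$ fixes $u$. Indeed, $u$ lies between $y=g^{-1}(u)>u$ and $h(y)\ge u$, so $h(y)=u$.

**(F3)** If $\|a\|=\|a'\|$ and $a(v),a^{-1}(v)$ lie strictly on the same side of $v$, then $a'(v)$ lies strictly on that side too. Indeed, $\|a\|$ is an integer combination of the symbols, in which $v$ has coefficient $\operatorname{sgn}(v-a(v))+\operatorname{sgn}(v-a^{-1}(v))$. By independence, $a'$ has the same coefficient.

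### C.1 Many orbits

Call $a\in G$ *$u$-minimal* if it is $\preceq$-minimal among the elements moving $u$. Every element moving $u$ lies above a $u$-minimal one.

**Lemma 7.** Fix any order, and let $u$ be the smallest symbol of its orbit. The union $S$ of the supports of the $u$-minimal elements splits $G$.

*Proof.* Let $A$ be the group generated by the $u$-minimal elements. The groups $A$ and $G_{(S)}$ have disjoint supports, so $A\,G_{(S)}$ is a subgroup. It suffices to show that it equals $G$.

Suppose not, and call the elements outside it *bad*. Badness is preserved by inversion and by multiplication by elements of $A$ on either side. Every bad element moves a symbol of $S$.

**Step 1: Forcing supports to meet.** Let $\beta$ be the least support size of a bad element, and call the bad elements of this support size *short*. A short $f$ fixes $u$. Otherwise, take a $u$-minimal $a\preceq f$. By (F2), $fa^{-1}$ would be bad with smaller support.

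Among all pairs of a $u$-minimal element and a short element whose supports meet, choose one whose union of supports $U$ has least size. Define:

- $\mathcal M$, the set of $u$-minimal elements supported in $U$;
- $V$, the union of the supports of the short elements supported in $U$;
- $W=U\setminus V$, which contains $u$;
- $\mathcal M^*$, the set of elements of $\mathcal M$ that are not supported in $W$.

The chosen pair shows that $\mathcal M^*\ne\emptyset$. Conjugation by an element of $\mathcal M$ permutes the short elements supported in $U$. So each element of $\mathcal M$ preserves $V$ and $W$.

If $a\in\mathcal M^*$, its support meets that of a short element supported in $U$. By minimality the two supports cover $U$, so $|\operatorname{supp}a|>|U|-\beta$. Therefore
$$\operatorname{supp}a\cap\operatorname{supp}f\ne\emptyset\quad\text{for all }a\in\mathcal M^*\text{ and all bad }f\text{ supported in }U.\tag{2}$$

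**Step 2: An extremal pair.** Choose $a\in\mathcal M^*$ minimizing $\sum_{y\in W}|a(y)-y|$ and, subject to that, $\|a\|$. Choose a bad $f$ supported in $V$ with $\|f\|$ least.

Let $h$ be any of $fa$, $af$ and $af^{-1}$. It is bad, is supported in $U$, and agrees with $a$ on $W$. In particular it moves $u$. Take a $u$-minimal $a'\preceq h$, so that $a'\in\mathcal M$.

If $a'$ were supported in $W$, we would have $a'\preceq a$ and hence $a'=a$, contradicting $a\in\mathcal M^*$. So $a'\in\mathcal M^*$. For $y\in W$, the symbol $a'(y)$ lies between $y$ and $a(y)$. The choice of $a$ thus gives $a'=a$ on $W$, and then $\|a'\|\ge\|a\|$.

It follows that $ha'^{-1}$ is bad and supported in $V$, so $\|ha'^{-1}\|\ge\|f\|$. By (F1),
$$\|a\|+\|f\|\le\|a'\|+\|ha'^{-1}\|=\|h\|\le\|a\|+\|f\|.$$
Equality holds throughout, for each of the three choices of $h$. Hence $\|a'\|=\|a\|$, and (F1) gives
$$a\preceq fa,\qquad f^{-1}\preceq af^{-1},\qquad f\preceq af.\tag{3}$$

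**Step 3: The contradiction.** By (2), some symbol $v$ is moved by both $a$ and $f$. The first relation in (3), evaluated at $a^{-1}(v)$, puts $v$ strictly between $a^{-1}(v)$ and $f(v)$. The second, evaluated at $f(v)$, puts $v$ strictly between $f(v)$ and $a(v)$. So $a(v)$ and $a^{-1}(v)$ both lie on the side of $v$ opposite to $f(v)$.

Now take $h=af$ and its element $a'$. By (F3), $a'(v)$ lies strictly on that opposite side. Since $a'\preceq h$, so does $h(v)$. But the third relation in (3) puts $h(v)$ on the same side as $f(v)$, a contradiction. ∎

### C.2 One large orbit

We first record an *inheritance rule*. Let $Y$ be invariant under $G_{(Z)}$. A linked set for the group induced by $G_{(Z)}$ on $Y$ is also linked for $G$, under any extension of the order. To see this, lift a linking element to $h\in G_{(Z)}$. By (F2), every $g\preceq h$ lies in $G_{(Z)}$, and $g|_Y\preceq h|_Y$.

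A *ladder* of length $\ell$ for a group $H$ consists of distinct symbols $x_1,y_1,\dots,x_\ell,y_\ell$ and an element $h\in H$ such that:

- $h(x_j)=x_{j+1}$ and $h(y_j)=y_{j+1}$ for $j<\ell$;
- if $g\in H$ satisfies $g(x_j)=x_i$ and $g(y_j)=y_{i'}$, then $i=i'$.

**Lemma 8.** A ladder of length $\ell$ gives, for some order, a linked set of size $\lfloor\ell/2\rfloor$.

*Proof.* List $y_1<\dots<y_\ell$ first, then the $x_j$ with $j$ even, then those with $j$ odd, then all other symbols.

Let $g\preceq h$ and $j<\ell$. Then $g(y_j)\in\{y_j,y_{j+1}\}$, and $g(x_j)$ is one of the $x_i$. So the pair $(x_j,y_j)$ is either fixed or advanced to $(x_{j+1},y_{j+1})$. If it advances and $j+1<\ell$, injectivity forces the next pair to advance.

For even $i<j$, we have $h(x_i)>x_i$ and $h^{-1}(x_j)>x_j$. By the previous paragraph, $g(x_i)=x_i$ or $g(x_{j-1})=x_j$. So $h$ links $x_i$ to $x_j$. ∎

The next lemma uses one published result. There is an absolute $\gamma_0>0$ such that, in a primitive group of degree $t$ not containing the alternating group, every nonidentity element moves at least $\gamma_0\sqrt t$ points. This is due to Bochert for doubly transitive groups and to Babai [2] for the others; see [7, §§5.3–5.4].

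**Lemma 9.** A transitive group $H\ne\mathrm{Sym}(Y)$ on a set $Y$ of size $m$ has, for some order, a linked set of size at least $\gamma_1\sqrt m$, where $\gamma_1>0$ is absolute.

*Proof.* Singletons are linked, so we may assume that $m$ is large. Take a system of maximal proper blocks of imprimitivity, using singletons if $H$ is primitive. It has $t\ge2$ blocks of size $b=m/t$, on which $H$ induces a primitive group $\bar H$.

**Step 1: A general construction.** Let $\bar h\in\bar H$ be a nonidentity element moving the least number $s$ of blocks. By taking alternate blocks along its cycles, choose a family $\mathcal E$ of at least $s/3$ moved blocks with $\bar h(\mathcal E)\cap\mathcal E=\emptyset$.

Order $Y$ block by block. Put the blocks of $\mathcal E$ first, call the last of them $\Delta$, and put $\bar h(\Delta)$ next. Let $h\in H$ be a lift of $\bar h$ with $\|h\|$ least.

Let $g\preceq h$. Its image $\bar g$ fixes every block fixed by $\bar h$, and sends $\Delta$ to $\Delta$ or to $\bar h(\Delta)$. So one of $\bar g$ and $\bar h^{-1}\bar g$ moves fewer than $s$ blocks, and is the identity. Then $hg^{-1}$ or $g$ is a lift of $\bar h$. By (F1) and the choice of $h$, we get $g=\mathrm{id}$ or $g=h$.

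Every symbol $u$ in a block of $\mathcal E$ satisfies $h(u)>u$ and $h^{-1}(u)>u$. These symbols therefore form a linked set of size at least $bs/3$.

This suffices if $t\le\sqrt m$, since then $b\ge\sqrt m$. It also suffices if $\bar H$ does not contain the alternating group, since then $bs\ge\gamma_0b\sqrt t\ge\gamma_0\sqrt m$.

**Step 2: The remaining case.** Suppose that $t>\sqrt m$ and that $\bar H$ contains the alternating group.

If $b=1$, then $H$ is the alternating group on $Y=\{1,\dots,m\}$. For distinct odd $u,v<m$, let $h=(u\ \,u{+}1)(v\ \,v{+}1)$. The only even permutations $g\preceq h$ are $\mathrm{id}$ and $h$. So the odd numbers below $m$ form a linked set.

If $b\ge2$, let $h\in H$ induce a cycle of length $\ell\ge t-1$ on the blocks. Two distinct symbols in one block of this cycle, with their successive images under $h$, form a ladder of length $\ell$. Lemma 8 applies. ∎

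### C.3 Completing the proof

Let $F$ be a component of size $w=w(G)$ on which $G$ does not induce the symmetric group. By decreasing $\gamma$, we may assume that $w$ is large.

**Case 1: $F$ contains at least $w^{1/3}$ orbits.** Each of them has at least two symbols, since a fixed symbol is a component by itself. Fix any order, and let $u,v$ be the smallest symbols of two of these orbits. The splitting set of Lemma 7 contains $u$, and hence all of $F$. So some $u$-minimal $h$ moves $v$.

We have $h(u)>u$ and $h^{-1}(v)>v$, and every $g\preceq h$ either fixes $u$ or equals $h$. Thus $h$ links $u$ to $v$. The smallest symbols of the orbits form the required set.

**Case 2: $F$ contains an orbit $O$ of size $m\ge w^{2/3}$.** We may assume $m\ge7$. If $G$ does not induce $\mathrm{Sym}(O)$, apply Lemma 9 and the inheritance rule.

Otherwise, choose $Z\subseteq\mathcal X\setminus O$ maximal such that $G'=G_{(Z)}$ induces $\mathrm{Sym}(O)$. If $Z=\mathcal X\setminus O$, then $O$ splits $G$, so $F=O$ is a symmetric component, which is excluded. Hence $G'$ has an orbit $O'$ disjoint from $Z\cup O$.

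The group $G_{(Z\cup O')}$ is normal in $G'$. By maximality of $Z$, it induces a proper normal subgroup of $\mathrm{Sym}(O)$, which is alternating or trivial. If it is alternating, apply Lemma 9 and inheritance.

If it is trivial, the action of $G'$ on $O$ factors through the group $H'$ that $G'$ induces on $O'$. So $H'$ maps onto $\mathrm{Sym}(O)$, and $|O'|\ge m$. If $H'\ne\mathrm{Sym}(O')$, apply Lemma 9 to $H'$, and then inheritance.

There remains a surjection $\mathrm{Sym}(O')\to\mathrm{Sym}(O)$. Since $m\ge7$, it is an isomorphism and is induced by a bijection between $O$ and $O'$. Take $h\in G'$ acting on $O$ as a cycle $(x_1\,\cdots\,x_m)$, and let $y_j\in O'$ correspond to $x_j$. This is a ladder of length $m$ for $G'$, so Lemma 8 and inheritance apply.

In every branch of Case 2, the linked set has size at least an absolute constant times $\sqrt m\ge w^{1/3}$. ∎
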